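\documentclass[11pt]{article}
\usepackage[a4paper]{geometry}
\usepackage{natbib,amsmath,amssymb,amsthm,algorithm,algorithmic,parskip}
\usepackage[colorlinks]{hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\DeclareMathOperator*{\argmax}{argmax}
\newcommand{\A}{\mathcal{A}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\cF}{\mathcal{F}}

\title{\textbf{Contextual Linear Bandits under Noisy Features:\\ An Elementary Proof of the Regret Bound}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We revisit linear bandits in which Gaussian features are observed with noise and each entry is revealed with probability $p$. For $K$ arms in dimension $d$, Kim et al.\ bound the regret of their algorithm against the Bayesian oracle by $\tilde O(d\sqrt T+d^2p^{-3/2}\sqrt{T/K}+d/(p^4K))$. We give a short, self-contained proof for the algorithm they analyze, under the same assumptions. It uses no vector or matrix concentration inequality and no covering argument. Imputation is expressed through one moment matrix, and after one sample is left out, it suffices to estimate this matrix entry by entry. The proof also shows that the term $d/(p^4K)$ can be dropped.
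\end{abstract}

\section{INTRODUCTION}

In a contextual linear bandit, an agent repeatedly chooses among arms whose mean rewards are linear in their feature vectors. If the features are seen exactly, the optimistic algorithm \texttt{OFUL} has regret $\tilde O(d\sqrt T)$ over $T$ rounds \citep{abbasi}. Measured features, however, are often noisy and incomplete. \citet{kim} model this with Gaussian features, Gaussian noise and independent erasures, and compete with an oracle that knows the model but sees the same corrupted data. Their algorithm \texttt{CLBBF} learns the feature distribution, fills in the missing entries and then acts optimistically. Their main result, Theorem~2, is the regret bound
\begin{equation}\label{eq:original}
R(T)=\tilde O\left(d\sqrt T+\frac{d^2}{p^{3/2}}\sqrt{\frac TK}+\frac{d}{p^4K}\right).
\end{equation}
This paper proves \eqref{eq:original}, without its last term, from Markov's inequality, basic facts about Gaussian variables and linear algebra.

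\noindent{\bf Related work.}
The only earlier proof of \eqref{eq:original} that we know is the original one. It takes eight lemmas. It estimates the mean in Euclidean norm and the covariance in operator norm, using results of \citet{hsu}, \citet{vershynin} and \citet{pavez}, and then passes these errors through a matrix inverse. We retain its overall plan, which is to treat imputation error as a bias in \texttt{OFUL}.

Other work on incomplete features concerns different models. \citet{jang} study sparse rewards, and \citet{yan} impute with a model trained on auxiliary data. Closest to our setting, \citet{dasarathy} consider masked low-rank features and analyze each doubling epoch as a misspecified linear bandit. They use matrix Bernstein and Chernoff bounds, restart the regression in each epoch, and also pay an initial cost proportional to $p^{-4}$.

Our tools are classical. Imputation by conditional means goes back to \citet{buck}, and the moment matrix bordered by a constant coordinate is a standard device for missing data \citep{little}. Inverse-probability covariance estimators have been bounded entrywise before, for example by \citet{park}; our Lemma~\ref{lem:moments} is Bernstein's argument. Leaving out a sample to gain independence is common in high-dimensional statistics \citep{chen}. Proposition~\ref{prop:oful} is the argument of \citet{abbasi}, with the two bias bounds of \citet{kim} and \citet[Lemma~8]{zanette}. We prove everything that we use from these sources.

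\noindent{\bf Notation.}
We write $\|\cdot\|$ for the Euclidean and operator norms, $\|\cdot\|_F$ for the Frobenius norm, and $\|u\|_A^2=u^\top Au$. The vector $[1;x]\in\RR^{d+1}$ is $x$ with an extra coordinate $x_0=1$. We take $T\ge3$ and set $\ell=\log T$ and $L=\log(KT)$, so that $1\le\ell\le L$. The constants $c,C$ and those hidden by $\lesssim$ and $O(\cdot)$ depend only on the extreme eigenvalues of the matrix $\Sigma$ below. In upper bounds on the confidence radius and the regret, they may also depend on the tuning constants $C_1,\dots,C_4$.

\section{PROBLEM STATEMENT}

We use the model of \citet{kim}. There is a set $\A$ of $K$ arms. For each arm $a$ and round $t\in[T]$, nature draws a feature $z_{a,t}\sim\mathcal N(\nu,\Sigma_f)$ in $\RR^d$, a noise vector $\varepsilon_{a,t}\sim\mathcal N(0,\Sigma_n)$, and a mask $m_{a,t}$ of $d$ Bernoulli$(p)$ entries, where $0<p\le1$. The agent sees the entrywise products
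\[
x_{a,t}=m_{a,t}\circ g_{a,t},\qquad\text{where } g_{a,t}=z_{a,t}+\varepsilon_{a,t}\sim\mathcal N(\nu,\Sigma),\quad \Sigma=\Sigma_f+\Sigma_n .
\]
It picks $a_t$ from an active set $\A_t\subseteq\A$ and receives $y_t=z_{a_t,t}^\top\theta^\star+\eta_t$, where $\eta_t$ is centered and $1$-sub-Gaussian. All of nature's draws are independent. The parameters are unknown, $\|\nu\|\le1$, $\|\theta^\star\|\le1$, and the extreme eigenvalues of $\Sigma$ are positive constants. In particular, $x_{a,t}$ determines $m_{a,t}$ almost surely.

In \citet{kim}, $\A_t$ consists of the arms with $\|x_{a,t}\|=O(\|m_{a,t}\|\sqrt L)$. Our proof allows any nonempty set determined by the observations of round $t$. This includes theirs, with any convention for the case in which it is empty.

\noindent{\bf Objective function.}
Let $\mu_{a,t}=\E[z_{a,t}^\top\theta^\star\mid x_{a,t}]$. The Bayesian oracle plays $a_t^\star\in\argmax_{a\in\A_t}\mu_{a,t}$, and the regret is
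\[
R(T)=\sum_{t=1}^T\E\big[(z_{a_t^\star,t}-z_{a_t,t})^\top\theta^\star\big]=\sum_{t=1}^T\E[r_t],\qquad r_t=\mu_{a_t^\star,t}-\mu_{a_t,t}\ge0 .
\]
Each $z_{a,t}^\top\theta^\star$ is Gaussian with bounded mean and variance. For a small $c>0$, Jensen's inequality thus gives $\exp(c\,\E\max_a\mu_{a,t}^2)\le\sum_a\E\exp(c(z_{a,t}^\top\theta^\star)^2)\le2K$. Hence every policy satisfies
\begin{equation}\label{eq:trivial}
\E[r_t^2]\lesssim L .
\end{equation}

\noindent{\bf Challenges.}
The algorithm uses its data twice in two ways. First, each vector is imputed with moments estimated from a sample that contains it. A bound in operator norm handles this dependence, but requires matrix concentration. Second, old features are imputed again with newer estimates, so the regressors are not predictable in the natural filtration.

\noindent{\bf Contribution.}
We handle both dependences by conditioning. For the first, we show that the imputation error is controlled by the action of the moment error on a \emph{single} Gaussian vector. Deleting one sample makes the matrix and the vector conditionally independent, and then only the Frobenius norm matters. For the second, we condition on all observed features from the outset, since actions do not affect them. Entrywise estimation needs about $d^2/(p^2K)$ initial rounds, and their cost fits inside the middle term of \eqref{eq:original}.

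\section{WARM-UP: NOISY FEATURES WITHOUT MISSING ENTRIES}

When $p=1$ the problem is an ordinary linear bandit. We record this fact, and then the analysis of \texttt{OFUL} in a form that applies for every $p$.

\noindent{\bf Bayesian oracle strategy.}
We drop the subscripts $a,t$ and define
\[
M=\E\big[[1;g][1;g]^\top\big]=\begin{pmatrix}1&\nu^\top\\ \nu&\Sigma+\nu\nu^\top\end{pmatrix}
=J\begin{pmatrix}1&0\\0&\Sigma\end{pmatrix}J^\top,\qquad J=\begin{pmatrix}1&0\\ \nu&I\end{pmatrix}.
\]
Since $\|J\|,\|J^{-1}\|\le2$, we have $\|M\|,\|M^{-1}\|\lesssim1$.

\begin{proposition}[\citealp{kim}]\label{prop:oracle}
There is $\overline\theta\in\RR^{d+1}$ with $\|\overline\theta\|\lesssim1$ and $\E[z^\top\theta^\star\mid g]=[1;g]^\top\overline\theta$.
\end{proposition}
\begin{proof}
The pair $(z,g)$ is jointly Gaussian, so the conditional mean is affine in $g$. By Jensen's inequality, $\|\overline\theta\|_M^2\le\E(z^\top\theta^\star)^2\le1+\|\Sigma\|$.
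\end{proof}

\noindent{\bf Algorithm and regret analysis.}
Let $\cF_0$ be generated by the agent's random seed and by \emph{all} observations $x_{a,t}$, $a\in\A$, $t\in[T]$. Let $\phi_{a,s}\in\RR^{d+1}$, for $a\in\A$ and $s\in[T]$, be any $\cF_0$-measurable features. With $\phi_s=\phi_{a_s,s}$, set
\begin{equation}\label{eq:ridge}
V_t=\lambda I+\sum_{s\le t}\phi_s\phi_s^\top,\qquad
\widehat\theta_t=V_t^{-1}\sum_{s\le t}y_s\phi_s,\qquad
X_t=\sum_{s\le t}\|\phi_s\|_{V_t^{-1}} .
\end{equation}
The optimistic choice with confidence radius $\beta_t$ is
\begin{equation}\label{eq:ucb}
a_t\in\argmax_{a\in\A_t}\Big\{\phi_{a,t}^\top\widehat\theta_{t-1}+\beta_t\|\phi_{a,t}\|_{V_{t-1}^{-1}}\Big\}.
\end{equation}
For sufficiently large constants $C_1,C_2,C_3$, put
\[
\lambda=C_1dL,\qquad\gamma_t=C_2\sqrt{(d+1)\log(tT)}+C_3\sqrt\lambda .
\]

\begin{proposition}\label{prop:oful}
Let $b\ge0$, and let a policy obey \eqref{eq:ucb} on a fixed set of rounds $\cI\subseteq[T]$. Outside an event of probability at most $|\cI|/T^2$, the conditions
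\begin{equation}\label{eq:cond}
\|\phi_{a,s}\|^2\le\lambda,\qquad|\mu_{a,s}-\phi_{a,s}^\top\overline\theta|\le b,\qquad
\beta_t\ge\gamma_t+b\min\{X_{t-1},\sqrt t\}
\end{equation}
for all $a\in\A$, $s\in[T]$ and $t\in\cI$ imply
\[
\sum_{t\in\cI}r_t\lesssim\sqrt{|\cI|dL}\,\max_{t\in\cI}\beta_t+|\cI|b .
\]
\end{proposition}

Appendix~\ref{app:oful} gives the proof. For $p=1$, the choice $\phi_{a,s}=[1;x_{a,s}]$ and $b=0$ recovers the usual analysis of \texttt{OFUL}.

\section{NOISY FEATURES WITH MISSING ENTRIES}

\noindent{\bf Bayesian oracle strategy.}
Let $\cS$ and $\cU$ be the sets of observed and missing coordinates of $x$. Its completion $\overline x=\overline x(\nu,\Sigma,x)$ is given by
\[
\overline x_\cS=x_\cS,\qquad\overline x_\cU=\nu_\cU+\Sigma_{\cU\cS}(\Sigma_{\cS\cS})^{-1}(x-\nu)_\cS .
\]
When an estimate is substituted for $\Sigma$, the inverse is read as a pseudoinverse if necessary. The \emph{Bayesian feature} is $\overline z_{a,t}=[1;\overline x(\nu,\Sigma,x_{a,t})]$.

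\begin{theorem}[\citealp{kim}]\label{thm:oracle}
For all $a$ and $t$, $\mu_{a,t}=\overline z_{a,t}^\top\overline\theta$.
\end{theorem}
\begin{proof}
The mask is independent of $(z,g)$. So the Gaussian conditioning formula gives $\E[g\mid x]=\overline x$, and the claim follows from Proposition~\ref{prop:oracle} and the tower property.
\end{proof}

We will use the following description of $\overline z$. Let $v_\cS=(\Sigma_{\cS\cS})^{-1}(x-\nu)_\cS$ and $v_\cU=0$. Then $\overline x=\nu+\Sigma v$, and multiplying out shows that
\begin{equation}\label{eq:dual}
\overline z=Mw,\qquad\text{where } w=[1-\nu^\top v;\,v]\text{ vanishes on }\cU .
\end{equation}
This identity holds equally for any other mean vector and positive definite covariance.

\noindent{\bf Algorithm and regret analysis.}
By round $t$ the agent has seen $tK$ vectors. If $n_t$ of their entries are observed, let $\widehat p_t=\max\{1,n_t\}/(tKd)$. For $0\le j,k\le d$, let $e(j,k)=|\{j,k\}\setminus\{0\}|$ be the number of mask entries on which the product $x_jx_k$ depends. Define $\widehat M_t$, and from it $\widehat\nu_t$ and $\widehat\Sigma_t$, by
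\begin{equation}\label{eq:Mhat}
(\widehat M_t)_{jk}=\sum_{s\le t}\sum_{a\in\A}\frac{(x_{a,s})_j(x_{a,s})_k}{tK\,\widehat p_t^{\,e(j,k)}},\qquad
\widehat M_t=\begin{pmatrix}1&\widehat\nu_t^\top\\ \widehat\nu_t&\widehat\Sigma_t+\widehat\nu_t\widehat\nu_t^\top\end{pmatrix}.
\end{equation}
These are exactly the estimators of \citet{kim}, collected in one matrix. For $s\le t$, write $\widehat z_{a,s}(t)=[1;\overline x(\widehat\nu_t,\widehat\Sigma_t,x_{a,s})]$. With $C_4$ a sufficiently large constant, the radius is
\begin{equation}\label{eq:radius}
\beta_t=\gamma_t+C_4\,\frac{d}{\widehat p_t^{\,3/2}}\sqrt{\frac{\ell L}{tK}}\;X_{t-1}.
\end{equation}
This is the radius that \citet[Appendix~A.3]{kim} derive and use in their proof. The formula in their Section~4 differs from it, notably by lacking the factor $t^{-1/2}$. We regard that formula as a misprint, because \eqref{eq:original} fails if it is taken literally (Appendix~\ref{app:radius}).

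\begin{algorithm}[ht]
\caption{\texttt{CLBBF} \citep{kim}}\label{alg}
\begin{algorithmic}
\STATE Play a uniformly random $a_1\in\A_1$ and receive $y_1$.
\FOR{$t=2,\dots,T$}
\STATE Compute \eqref{eq:Mhat} and set $\phi_{a,t}\leftarrow\widehat z_{a,t}(t)$ for $a\in\A_t$.
\STATE If $t$ is a power of two, reset $\phi_{a_s,s}\leftarrow\widehat z_{a_s,s}(t)$ for every $s<t$.
\STATE Play $a_t$ according to \eqref{eq:ridge}, \eqref{eq:ucb} and \eqref{eq:radius}, and receive $y_t$.
\ENDFOR
\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{thm:regret}
For all $d,K\ge1$, $T\ge3$ and $p\in(0,1]$, Algorithm~\ref{alg} satisfies
\[
R(T)\lesssim d\sqrt T\,\log(KT)+\frac{d^2}{p^{3/2}}\sqrt{\frac TK}\,\log^{3/2}(KT).
\]
\end{theorem}

This implies \eqref{eq:original}. It also gives $R(T)=\tilde O(d\sqrt T)$ under the single condition $K=\Omega(d^2/p^3)$.

\begin{proof}[Proof sketch]
The complete proof is in Appendix~\ref{app:regret}. Each entry of $\widehat M_t$ is a scalar average with error $\tilde O(1/(p\sqrt{tK}))$. By \eqref{eq:dual}, the imputation error is at most a constant times $\|(\widehat M_t-M)w\|$. Leaving out the sample that defines $w$ bounds this by $\tilde O(d/(p\sqrt{tK}))$. Between consecutive powers of two, the algorithm works with one $\cF_0$-measurable array of features, so Proposition~\ref{prop:oful} applies. The resulting bounds form a geometric series.
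\end{proof}

\section{DISCUSSION ON EXTENSIONS}

The proof permits a simpler radius, which does not involve $X_{t-1}$. With $\beta_t=\gamma_t+C_4(d/\widehat p_t)\sqrt{\ell L/K}$ in place of \eqref{eq:radius}, we obtain
\begin{equation}\label{eq:better}
R(T)\lesssim dL\sqrt T+\frac{(dL)^{3/2}}{p}\sqrt{\frac TK},
\end{equation}
as verified at the end of Appendix~\ref{app:regret}. For this variant, $K=\Omega(d/p^2)$ arms suffice for regret $\tilde O(d\sqrt T)$.

\section{CONCLUSION}

The regret bound of \citet{kim} follows from the standard analysis of \texttt{OFUL} and two short lemmas that use only scalar tail bounds. Its additive term $d/(p^4K)$ is not needed.

{\bf Limitation:} Like the original theorem, ours assumes Gaussian features and a well-conditioned covariance. We do not claim that the dependence on $d$ and $p$ is optimal.

\appendix
\section{APPENDIX}

\subsection{Proof of Proposition~\ref{prop:oful}}\label{app:oful}

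Let $\cF_t$ be generated by $\cF_0$ and all $z_{a,s},\eta_s$ with $s\le t$. Then $a_t$ and $\phi_t$ are $\cF_{t-1}$-measurable. Given $\cF_{t-1}$, each $z_{a,t}^\top\theta^\star$ is Gaussian with mean $\mu_{a,t}$ and variance at most $\|\Sigma\|$. So $\xi_t=y_t-\mu_{a_t,t}$ is conditionally centered and $\rho$-sub-Gaussian, where $\rho^2=1+\|\Sigma\|$. For $W_t=\sum_{s\le t}\xi_s\phi_s$ and any $u\in\RR^{d+1}$, it follows that
\[
\E\exp\Big(u^\top W_t/\rho-\tfrac12\sum_{s\le t}(u^\top\phi_s)^2\Big)\le1 .
\]
Averaging over $u\sim\mathcal N(0,I/\lambda)$ gives $\E\big[\det(V_t/\lambda)^{-1/2}\exp(\|W_t\|_{V_t^{-1}}^2/(2\rho^2))\big]\le1$. By Markov's inequality, outside an event of probability at most $|\cI|/T^2$,
\begin{equation}\label{eq:mixture}
\|W_{t-1}\|_{V_{t-1}^{-1}}^2\le\rho^2\big(\log\det(V_{t-1}/\lambda)+4\ell\big)\qquad\text{for all }t\in\cI .
\end{equation}
Assume \eqref{eq:cond} and \eqref{eq:mixture}, and let $t\in\cI$. As $V_{t-1}\preceq t\lambda I$, the right side of \eqref{eq:mixture} is at most $2\rho^2(d+1)\log(tT)$. With $b_s=\mu_{a_s,s}-\phi_s^\top\overline\theta$, we have
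\[
V_{t-1}(\widehat\theta_{t-1}-\overline\theta)=(W_{t-1}-\lambda\overline\theta)+\sum_{s<t}b_s\phi_s .
\]
In the norm $\|\cdot\|_{V_{t-1}^{-1}}$, the first term is at most $\gamma_t$ once $C_2\ge\sqrt2\rho$ and $C_3\ge\|\overline\theta\|$. The second is at most $bX_{t-1}$ by the triangle inequality. It is also at most $b\sqrt t$, since the matrix $\Phi$ with rows $\phi_s^\top$, $s<t$, satisfies $\Phi V_{t-1}^{-1}\Phi^\top\preceq I$. Hence $\|\widehat\theta_{t-1}-\overline\theta\|_{V_{t-1}}\le\beta_t$.

The maximum in \eqref{eq:ucb} is therefore at least $\phi_{a_t^\star,t}^\top\overline\theta$ and at most $\phi_t^\top\overline\theta+2\beta_t\|\phi_t\|_{V_{t-1}^{-1}}$. This gives $r_t\le2\beta_t\|\phi_t\|_{V_{t-1}^{-1}}+2b$. Finally, $\|\phi_t\|_{V_{t-1}^{-1}}\le1$ for every $t$, so
\[
\sum_{t\le T}\|\phi_t\|_{V_{t-1}^{-1}}^2\le2\sum_{t\le T}\log\big(1+\|\phi_t\|_{V_{t-1}^{-1}}^2\big)=2\log\det(V_T/\lambda)\lesssim dL .
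\]
The Cauchy--Schwarz inequality completes the proof.\qed

\subsection{Proof of Theorem~\ref{thm:regret}}\label{app:regret}

If $d>T$, then \eqref{eq:trivial} already gives $R(T)\lesssim T\sqrt L\le dL\sqrt T$. Assume $d\le T$ and set
\[
\tau=\frac{C_0d^2L^2}{p^2K},\qquad\delta_t=\frac1p\sqrt{\frac{\ell}{tK}},\qquad\Delta_t=d\sqrt L\,\delta_t .
\]
Here $C_0$ is a large constant depending only on the extreme eigenvalues of $\Sigma$. The implied constants in the two lemmas do not depend on it. For $t\ge\tau$ we have $\delta_t\le\Delta_t\le C_0^{-1/2}$.

\begin{lemma}\label{lem:moments}
With probability at least $1-10/T$, every $t\in[T]$ with $t\ge\tau$ satisfies $p/2\le\widehat p_t\le2p$ and $\|\widehat M_t-M\|_F\lesssim d\delta_t$.
\end{lemma}
\begin{proof}
Let $G=g_jg_k$ with $0\le j,k\le d$. Let $Y=\chi G$, where $\chi$ is an independent Bernoulli$(q)$ variable and $q\ge p^2$. Since $|G|\le(g_j^2+g_k^2)/2$, we have $\E[G^2e^{c|G|}]\le C$ for suitable $c,C>0$. The inequality $e^y\le1+y+y^2e^{|y|}$ then gives $\E e^{u(Y-\E Y)}\le e^{Cqu^2}$ for $|u|\le c$. Take $n=tK$ independent copies of $Y$ and $u=\pm\sqrt{\ell/(nq)}$, so that $|u|\le\delta_t\le c$. By Markov's inequality, with probability at least $1-2T^{-4}$,
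\begin{equation}\label{eq:scalar}
\Big|\frac1{nq}\sum_{i=1}^nY_i-\E G\Big|\le(C+4)\delta_t .
\end{equation}
First apply \eqref{eq:scalar} with $G=1$ and $\chi=m_j$, and average over $j\in[d]$. The fraction of observed entries is then $p(1+O(\delta_t))$. For large $C_0$ it lies in $[p/2,2p]$, and being positive, it equals $\widehat p_t$. Next apply \eqref{eq:scalar} to $Y=x_jx_k$, for which $q=p^{e(j,k)}$ and $\E G=M_{jk}$. This yields
\[
(\widehat M_t)_{jk}=(p/\widehat p_t)^{e(j,k)}\big(M_{jk}+O(\delta_t)\big)=M_{jk}+O(\delta_t).
\]
In all, \eqref{eq:scalar} is used at most $T(d+(d+1)^2)\le5T^3$ times.
\end{proof}

\begin{lemma}\label{lem:impute}
With probability at least $1-14/T$, the conclusion of Lemma~\ref{lem:moments} holds and, for all $a\in\A$ and $s\le t\le T$ with $t\ge\tau$,
\[
\|\widehat z_{a,s}(t)-\overline z_{a,s}\|\lesssim\Delta_t,\qquad\|\widehat z_{a,s}(t)\|\lesssim\sqrt{dL}.
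\]
\end{lemma}
\begin{proof}
Fix $a,s,t$, put $n=tK$, and drop these indices. Write $\overline z=Mw$ as in \eqref{eq:dual}. Split
\[
\widehat M-M=D+B,
\]
where $B$ is the summand of \eqref{eq:Mhat} that belongs to $(a,s)$. Condition on all masks and on all the vectors $g$ except $g_{a,s}$. Then $\widehat p$ and $D$ are fixed. The vector $v_\cS$ has law $\mathcal N(0,(\Sigma_{\cS\cS})^{-1})$, so $w$ is Gaussian with mean $[1;0]$ and covariance of norm $O(1)$. For a fixed vector $u$, therefore, $|u^\top w|\lesssim\sqrt L\|u\|$ except with probability at most $(KT)^{-4}$. Taking for $u$ the rows of $D$ and the coordinate vectors gives
\begin{equation}\label{eq:loo}
\|Dw\|\lesssim\sqrt L\,\|D\|_F,\qquad\|w\|\lesssim\sqrt{dL}.
\end{equation}
The total failure probability over all $a,s,t$ is at most $2(d+1)KT^2(KT)^{-4}\le4/T$.

The rest is deterministic. Assume \eqref{eq:loo} and the conclusion of Lemma~\ref{lem:moments}. Then $\|[1;x]\|\le\|\overline z\|=\|Mw\|\lesssim\sqrt{dL}$, so $\|B\|_F\le\|[1;x]\|^2/(n\widehat p^{\,2})\lesssim dL/(np^2)$. Since $\|D\|_F\le\|\widehat M-M\|_F+\|B\|_F$,
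\begin{equation}\label{eq:action}
\|(\widehat M-M)w\|\lesssim\sqrt L\,\|\widehat M-M\|_F+\sqrt{dL}\,\|B\|_F\lesssim\Delta_t+\frac{(dL)^{3/2}}{np^2}\le2\Delta_t ,
\end{equation}
where the last step uses $np^2\ge dL^2$.

Because $\|\widehat M-M\|\lesssim C_0^{-1/2}$ and $C_0$ is large, $\frac12M\preceq\widehat M\preceq2M$. In particular, the Schur complement $\widehat\Sigma$ is positive definite, and \eqref{eq:dual} gives $\widehat z=\widehat M\widehat w$ with $\widehat w$ vanishing on $\cU$. The error $h=\widehat z-\overline z$ is supported on $\cU$, so it is orthogonal to $\widehat w-w$. From $h=\widehat M(\widehat w-w)+(\widehat M-M)w$ we get
\[
\|h\|^2\lesssim h^\top\widehat M^{-1}h=h^\top\widehat M^{-1}(\widehat M-M)w\lesssim\|h\|\,\|(\widehat M-M)w\| .
\]
By \eqref{eq:action}, $\|h\|\lesssim\Delta_t\le1$, and then $\|\widehat z\|\le\|\overline z\|+\|h\|\lesssim\sqrt{dL}$.
\end{proof}

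We now sum the regret. Let $N$ be a power of two with $\max\{2,\tau\}\le N\le T$. Throughout the epoch $\cI_N=\{t\in[T]:N\le t<2N\}$, Algorithm~\ref{alg} obeys \eqref{eq:ucb} for the single $\cF_0$-measurable array
\[
\phi_{a,s}=\widehat z_{a,s}(\max\{s,N\}),\qquad a\in\A,\ s\in[T].
\]
On the event of Lemma~\ref{lem:impute}, the conditions \eqref{eq:cond} hold with $b=C\Delta_N$. The first holds for large $C_1$. The second follows from Theorem~\ref{thm:oracle} and $\|\overline\theta\|\lesssim1$. The third holds for large $C_4$, because $\Delta_N\le\sqrt2\Delta_t$ on $\cI_N$ and $1/p\le2/\widehat p_t\le2/\widehat p_t^{\,3/2}$.

To bound the radius from above, note that
\[
X_{t-1}^2\le t\sum_{s<t}\|\phi_s\|_{V_{t-1}^{-1}}^2=t\operatorname{tr}(I-\lambda V_{t-1}^{-1})\le t(d+1).
\]
Together with $\widehat p_t\ge p/2$, this gives $\beta_t\lesssim\sqrt{dL}+(d/p)^{3/2}L/\sqrt K$. Also $Nb\lesssim(dL/p)\sqrt{N/K}$. Apply Proposition~\ref{prop:oful} to each epoch. With probability at least $1-15/T$, all epochs satisfy
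\[
\sum_{t\in\cI_N}r_t\lesssim\Gamma\sqrt N,\qquad\text{where }\Gamma=dL+\frac{d^2L^{3/2}}{p^{3/2}\sqrt K},
\]
and these bounds add up to $O(\Gamma\sqrt T)$.

By \eqref{eq:trivial} and the Cauchy--Schwarz inequality, the failure event contributes $O(T\sqrt{L/T})=O(\sqrt{LT})$ to $R(T)$. A round outside all these epochs has $t=1$ or $t<2\tau$. There are at most $1+\min\{2\tau,T\}\le1+\sqrt{2\tau T}$ such rounds, so by \eqref{eq:trivial} they contribute $O\big(\sqrt L+(dL^{3/2}/p)\sqrt{T/K}\big)$. Both contributions are $O(\Gamma\sqrt T)$, which proves the theorem.\qed

The radius used for \eqref{eq:better} satisfies $\gamma_t+b\sqrt t\le\beta_t\lesssim\sqrt{dL}+dL/(p\sqrt K)$ on the same event. The same summation then applies with $\Gamma=dL+(dL)^{3/2}/(p\sqrt K)$ and proves \eqref{eq:better}.

\subsection{The factor $t^{-1/2}$ in the confidence radius}\label{app:radius}

This subsection explains our reading of the original statement and is not used above. The formula in Section~4 of \citet{kim} has $C_4(d/\widehat p_t)^{3/2}\sqrt{L/K}\,X_{t-1}$ in place of the last term of \eqref{eq:radius}. We show that this choice can have linear regret.

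Take $d=1$, $K=2$, $p=1/2$, $\nu=0$, $\Sigma_f=1$, $\Sigma_n=0$, $\theta^\star=1$ and $\eta_t=0$. There are constants $c,C>0$ such that, with probability tending to one as $T\to\infty$, all $t\in[T/2,T]$ satisfy
\[
ctI\preceq V_{t-1}\preceq CtI,\qquad\sum_{s<t}y_s^2\le Ct .
\]
For the upper bounds, sum over both arms and use the law of large numbers, $\widehat\nu_t\to0$ and $\lambda=O(\log T)$. For the lower bound, note that $u^\top V_{t-1}u\ge\sum_{s<t}m_{1,s}m_{2,s}\min_a(u^\top[1;x_{a,s}])^2$. The mean of a summand is positive and continuous in $u$ on the unit circle, and the uniform law of large numbers applies.

On this event $\|\widehat\theta_{t-1}\|_{V_{t-1}}^2\le\sum_{s<t}y_s^2$, so $\|\widehat\theta_{t-1}\|=O(1)$. Since $\|\phi_s\|\ge1$, we also have $X_{t-1}\ge(t-1)/\sqrt{Ct}$, so $\beta_t=\Omega(\sqrt{tL})$. Put $A=\sqrt C(1+\sqrt{2/c})$. With a fixed positive probability, $x_{1,t}\in[-A-1,-A]$ and $x_{2,t}\in(0,1]$. For large $T$ both arms are then active. The bonus of arm~1 in \eqref{eq:ucb} exceeds that of arm~2 by at least $\beta_t/\sqrt t=\Omega(\sqrt L)$, while their estimated rewards differ by $O(1)$. So arm~1 is played and $r_t\ge A$. Hence $R(T)=\Omega(T)$.

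\end{document}
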